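# STEERING A MULTI-STATION NETWORK ALONG ITS FLUID TRAJECTORIES: GLOBAL RATE STABILITY AND ADAPTIVE CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Open multiclass queueing networks with random routing and any number of stations are studied under the class of all non-idling preemptive policies. Service times are assumed to have unbounded support and bounded mean residual life, as do the exponential, phase-type and non-degenerate geometric laws. Arrivals form renewal processes with bounded mean residual life or, in discrete time with geometric services, i.i.d. batches with a moment of order greater than one.

For these networks, every solution of the non-idling fluid equations is shown to be a fluid limit under suitable non-idling policies. It follows that the network is rate stable under all non-idling policies if and only if its fluid model is weakly stable. Under the stated assumptions, this proves a conjecture of Gamarnik and Hasenbein, who had settled the case of two stations.

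In discrete time the destabilizing policy can be taken stationary. In the same setting, the policy-independent recurrence estimates behind the adaptive scheme of Makowski and Shwartz hold exactly when the fluid model is stable. Their convergence theorem extends, with its moment and monotonicity hypotheses, to all such networks.

**Keywords:** multiclass queueing networks, fluid limits, global stability, stochastic adaptive control.

## 1. INTRODUCTION

### 1.1 Estimates valid for all non-idling policies

Makowski and Shwartz [15] drive the long-run cost of a single-server network to a prescribed value. A coin selects one of two non-idling policies in each slot, and a stochastic approximation tunes its bias. The resulting policy is not stationary, and little is known about it beforehand except that it never idles.

Their convergence proof therefore rests on bounds for return times and moments which hold for *all* non-idling policies at once. With one server, these bounds come from conservation of work. Makowski and Shwartz ask for a theory whose hypotheses bear on the model data, and note that for other systems such bounds are usually obtained case by case [15, Sections 1.1 and 5.4].

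With several servers, a non-idling policy can be unstable although every station is underloaded [13, 19]. The question is then which networks are safe under every non-idling controller, adaptive or not, and whether the rates and the routing matrix suffice to tell.

### 1.2 Fluid models and the converse problem

The fluid model provides sufficient conditions. Its stability implies positive recurrence and moment bounds under standard assumptions [5, 6, 9]. Chen [5] showed that if no fluid solution can leave the empty state, a property called *weak stability*, then the queues grow sublinearly under every non-idling policy. The latter property is called *global rate stability*.

Necessity is more delicate, because the fluid equations may have solutions that the network does not follow. For a fixed policy, Bramson [4] constructed a stable network with an unstable fluid model. Stability under a fixed policy can also depend on the distributions and not only on their means [8]. The instability criteria of [7, 17, 18] require all fluid limits, or a suitably robust family of them, to diverge.

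The closest earlier result is that of Gamarnik and Hasenbein [11]. For *two* stations, and under large deviation hypotheses, they proved that a single divergent fluid solution yields a non-idling policy which is not rate stable. They replace the solution by one made of finitely many pieces (the Finite Decomposition Property) and follow it on larger and larger scales. The extension to any number of stations is the first open problem in [11, Section 5]. Explicit stability conditions for two stations are given in [10]; see [21] for a recent account of the general case.

The conjecture is proved here for any number of stations, provided service times have unbounded support and the input satisfies the regularity conditions of Section 3. It follows from a stronger fact: in such networks a non-idling controller can follow *every* fluid solution.

The restriction on service times is not part of the conjecture as posed, and nothing is claimed for bounded (for instance deterministic) service times. Nor is positive recurrence decided when the fluid model is weakly stable without being stable.

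### 1.3 Overview of the paper

Following a fluid solution is a familiar technique when servers may idle [2, 14]. A non-idling server, however, must serve something else when its scheduled class is empty. The resulting error can be multiplied by a constant each time the set of empty queues changes, and this may happen infinitely often in a finite time. A related deterministic question, the continuity of the solution set in the initial state, is studied in [20].

The proof does not attempt a finite decomposition. It has three ingredients.

- Only *lower* bounds on queue sizes and service efforts are propagated, so that surplus customers do no harm. Flow conservation recovers the upper bounds at the end.
- Wherever a fluid solution fills some empty queues, one of its own segments at least quadruples their contents. A random fluctuation of bounded size supplies a seed, and repetitions of that segment amplify it to the fluid scale.
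- Along that segment more classes are non-empty than at the starting point. It can therefore be followed by induction on the number of non-empty classes.

Section 2 sets up a general model with two hypotheses, which are verified in Section 3 for two classes of networks. The results are stated in Section 4. Section 5 contains the main construction, Section 6 treats rate stability, and Section 7 returns to adaptive control.

## 2. A GENERAL MODEL

Inequalities between vectors hold componentwise. The vector of ones is $e$, the norm is $|x|=\sum_k|x_k|$, and $\operatorname{supp}x=\{k:x_k\neq0\}$. The positive constants $C$ and $\beta$ may change from line to line. They never depend on the policy, the starting time or the initial state.

### 2.1 The network

There are $K$ classes, partitioned into *stations* with one server each. The data are arrival rates $\lambda_k\ge0$, service rates $\mu_k>0$ and a substochastic routing matrix $P=(p_{kl})$. The matrix $I-P$ is invertible, and every class can be reached from a class with a positive arrival rate. Set
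$$R:=(I-P')\operatorname{diag}(\mu),$$
and note that $R^{-1}$ has non-negative entries.

Let $X_k(t)$ be the number of class $k$ customers at time $t\ge 0$, and $T_k(t)$ the time spent serving them during $[0,t]$. Let $\mathcal F_t$ be the history observed by the controller. For each station $\Gamma$, the idle time $t-\sum_{k\in\Gamma}T_k(t)$ is non-decreasing. A policy is *non-idling* if this idle time is constant on every interval during which $\Gamma$ holds a customer.

The noise $Z$ and its oscillation $\omega$ are defined by
$$X(t)=X(0)+\lambda t-RT(t)+Z(t),\qquad \omega(m,r):=\sup_{0\le t\le r}|Z(m+t)-Z(m)|. \tag{2.1}$$

The policies constructed below have a simple form. At the start of each slot $[m,m+1)$, every station names a *preferred* class. During the slot it serves that class whenever it is non-empty, and otherwise serves its non-empty class of lowest index. Such a policy is non-idling. A *run* is a rule which, from a given integer stopping time, selects preferences on the basis of the history until a later (or equal) integer stopping time.

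Two hypotheses are used.

**(G1):** For every $\epsilon>0$ there exist $C$ and $\beta$ such that, under every non-idling policy,
$$P[\omega(m,r)>\epsilon r\mid\mathcal F_m]\le Cr^{-\beta},\qquad r>0,\quad m=0,1,\ldots$$

**(G2):** For every integer $M\ge1$ there exist an integer $L\ge1$, a number $p>0$ and a run of $L$ slots which, started at any time $m$, achieves
$$P[X(m+L)\ge Me\mid\mathcal F_m]\ge p.$$

Both extend at once to finite integer stopping times. With $\Lambda:=|\mu|+1$, it follows from (2.1) and **(G1)** that
$$P\Big[\sup_{t\le r}\sum_k\big(X_k(m)-X_k(m+t)\big)^+>\Lambda r\ \Big|\ \mathcal F_m\Big]\le Cr^{-\beta}. \tag{2.2}$$
The Borel–Cantelli lemma along $r=2^j$ also gives
$$\lim_{t\to\infty} Z(t)/t=0\quad\text{a.s.} \tag{2.3}$$

### 2.2 The fluid model

A *fluid solution*, on $[0,h]$ or on $[0,\infty)$, is a pair of continuous functions $(Q,Y)$ with $Y(0)=0$ and
$$Q(t)=Q(0)+\lambda t-RY(t)\ge0. \tag{2.4}$$
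The function $Y$ must be non-decreasing. For each station $\Gamma$, the idle time $t-\sum_{k\in\Gamma}Y_k(t)$ must be non-decreasing, and constant on every interval where $\sum_{k\in\Gamma}Q_k>0$. Solutions are Lipschitz continuous, and a time shift of a solution is a solution.

The fluid model is *weakly stable* if $Q(0)=0$ forces $Q\equiv0$. It is *stable* if, for some $h$, every solution satisfies $Q(t)=0$ whenever $t\ge h|Q(0)|$. Both properties depend only on $(\lambda,\mu,P)$ and the partition into stations.

The next fact is standard [5, 6].

**Lemma 2.1.** *Let $(X^i,T^i,Z^i)$ be non-idling sample paths and let $r_i\to\infty$. Suppose that $|X^i(0)|\le r_i$ and $\sup_{t\le hr_i}|Z^i(t)|=o(r_i)$. Then a subsequence of $r_i^{-1}(X^i,T^i)(r_i\,\cdot)$ converges uniformly on $[0,h]$ to a fluid solution.*

**Proof:** The scaled $T^i$ are uniformly Lipschitz, so the Arzelà–Ascoli theorem and (2.1) give a limit satisfying (2.4). If a station is non-empty in the limit throughout a closed interval, then it is non-empty there for large $i$, and so does not idle. ■

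## 3. TWO CLASSES OF NETWORKS

In both classes, customers of one class are served in order of arrival, and an interrupted service is resumed later. Upon completing service, a class $k$ customer joins class $l$ with probability $p_{kl}$ and otherwise leaves.

The initial state, the arrivals, the service times and the routing decisions are mutually independent. Policies are non-anticipative: they observe elapsed times, but not residual ones.

### 3.1 Renewal networks

Each class with $\lambda_k>0$ has its own independent renewal arrival stream of rate $\lambda_k$. Class $k$ service times are i.i.d. with mean $1/\mu_k$. The following is assumed.

**(R1):** Every interarrival or service time $\xi$ is positive, and for some constant $B$,
$$E[\xi-z\mid \xi>z]\le B\quad\text{whenever } z\ge0 \text{ and } P[\xi>z]>0.$$

**(R2):** Every service time distribution has unbounded support.

Phase-type and gamma laws satisfy both conditions. Interarrival times may be deterministic.

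### 3.2 Discrete-time networks

This is the model of [15] with several stations. In slot $n$, a batch $A(n)\in\mathbb N^K$ arrives and each non-empty station serves one of its non-empty classes. An attempt to serve class $k$ succeeds with probability $\mu_k$, so that service times are geometric. Between integer times, set $X(t)=X(\lfloor t\rfloor)$. The following is assumed.

**(R3):** The batches are i.i.d. with mean $\lambda$, $P[A(0)=0]>0$, and $E|A(0)|^\gamma<\infty$ for some $\gamma>1$.

**(R4):** $\mu_k<1$ for every $k$.

### 3.3 Verification of the hypotheses

**Proposition 3.1.** *Renewal networks under **(R1)–(R2)**, and discrete-time networks under **(R3)–(R4)**, satisfy **(G1)–(G2)**.*

**Proof:** Given $\mathcal F_m$, the residual times are independent, have means at most $B$, and are independent of the variables not yet used. In discrete time, take $B=\max_k\mu_k^{-1}$.

*Step 1: **(G1)**.* A class receives at most $r$ units of service in $[m,m+r]$. In a renewal network, $\omega(m,r)$ is therefore bounded by a finite sum of terms $\sup_{u\le r}|N(u)-\nu u|$. Here $N$ is a delayed renewal process, or a Bernoulli thinning of one, and $\nu$ is its rate. Condition **(R1)** gives $E\xi^2\le2BE\xi$. Markov's inequality for the delays and Kolmogorov's inequality for the partial sums then yield **(G1)** with $\beta=1$.

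In discrete time, $Z(n)$ is the sum of $\sum_{i<n}(A(i)-\lambda)$ and a martingale with bounded increments, and $Z(t)-Z(\lfloor t\rfloor)$ is bounded. The inequalities of Doob and von Bahr–Esseen yield **(G1)** with $\beta=\min(\gamma,2)-1$.

*Step 2: **(G2)**.* Let every station prefer its classes in cyclic order. Choose a forest on the classes whose roots are the classes with $\lambda_k>0$, and in which $p_{kl}>0$ whenever $l$ is a child of $k$. Starting from the leaves, define
$$N_k:=1+\sum_{l\text{ child of }k}(N_l+M).$$
Consider the following events after time $m$, where a residual service time counts as the next service time.

(i) Each root $k$ receives at least $N_k+M$ external arrivals within $L_0$ time units.

(ii) The next $N_k$ service times of each class $k$ are at most $2B$. The last $N_k-1$ of these services send $N_l+M$ customers to each child $l$.

(iii) The following service time of each class exceeds $L:=\lceil L_0+K\sum_k(2BN_k+2)\rceil$.

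For a suitable constant $L_0$, the intersection has conditional probability at least some $p>0$. For (iii) this uses unbounded support, and the fact that these services have not yet begun.

On the intersection, a class which has received its $N_k+M$ customers gets one unit of service in every $K$ slots. It therefore completes its $N_k$ short services within a further $K(2BN_k+2)$ time units. By induction along the forest, every class $k$ has received $N_k+M$ customers by time $m+L$. By (iii) it has released at most $N_k$. Hence $X(m+L)\ge Me$. ■

## 4. PROBLEM FORMULATION AND RESULTS

### 4.1 Following a fluid solution

**Theorem 4.1.** *Assume **(G1)–(G2)**. Let $(Q,Y)$ be a fluid solution on $[0,h]$ and let $\epsilon>0$. There exist $\zeta,C,\beta>0$ with the following property. For every $n>0$ and every integer $m\ge0$, the preferences from time $m$ on can be chosen so that, on the event $|X(m)-nQ(0)|\le\zeta n$,*
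$$P\Big[\sup_{t\le h}\Big(\Big|\frac{X(m+nt)}n-Q(t)\Big|+\Big|\frac{T(m+nt)-T(m)}n-Y(t)\Big|\Big)>\epsilon\ \Big|\ \mathcal F_m\Big]\le Cn^{-\beta}.$$

A policy is *rate stable* if $X(t)/t\to0$ a.s. for every initial state. Part (a) of the next theorem is Chen's result [5]. Part (b) is the converse conjectured in [11].

**Theorem 4.2.** *Assume **(G1)–(G2)**.*

*(a) If the fluid model is weakly stable, then every non-idling policy is rate stable.*

*(b) If it is not, then there exist $v>0$ and a non-idling policy under which, for every initial state,*
$$\liminf_{t\to\infty}|X(t)|/t\ge v\quad\text{a.s.}$$

*(c) For a discrete-time network under **(R3)–(R4)** whose fluid model is not weakly stable, there is also a non-idling Markov stationary policy, possibly randomized, under which $|X(n)|\to\infty$ and $\limsup_n|X(n)|/n>0$ a.s. for every initial state.*

Within the classes of Section 3, global rate stability thus depends on the interarrival and service distributions only through their means. In fact, a single sample path can exhibit every fluid solution that starts empty.

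**Corollary 4.3.** *Assume **(G1)–(G2)** and fix the initial state. Under some non-idling policy, the limit points of $n^{-1}(X,T)(n\,\cdot)$ as $n\to\infty$, for uniform convergence on compact sets, are a.s. exactly the fluid solutions on $[0,\infty)$ with $Q(0)=0$.*

### 4.2 Steering the cost

Consider a discrete-time network. Let $\tau:=\inf\{n\ge1:X(n)=0\}$, and let $E_x^\pi$ denote expectation under the policy $\pi$ with $X(0)=x$. The estimates in (iii) below are the multi-station forms of (5.5) and (5.1) of [15].

**Theorem 4.4.** *Under **(R3)–(R4)**, the following are equivalent.*

*(i) The fluid model is stable.*

*(ii) For some $C$, $E_x^\pi[\tau]\le C(1+|x|)$ for all $x$ and all non-idling $\pi$.*

*(iii) For some $C$, all $x$ and all non-idling $\pi$,*
$$E^\pi_x[\tau^\gamma]\le C(1+|x|^\gamma),\qquad \sup_nE_x^\pi|X(n)|^{\gamma-1}\le C(1+|x|^{\gamma-1}). \tag{4.1}$$

Let $\overline g$ and $\underline g$ be non-idling Markov stationary policies. The policy $f^\eta$ uses $\overline g$ with probability $\eta$ in each slot, and $\underline g$ otherwise. Write $J_c(\eta)$ for the long-run average of a cost $c$ under $f^\eta$. Given a target $V$, the adaptive policy of [15] uses $f^{\eta(n)}$ in slot $n$, where
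$$\eta(n+1)=\Big[\eta(n)+a_{n+1}\big(V-c(X(n+1))\big)\Big]_0^1. \tag{4.2}$$
The brackets denote projection on $[0,1]$. The step sizes satisfy $a_n\downarrow0$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

**Theorem 4.5.** *Assume **(R3)** and that the fluid model is stable. Let $c$ and $d$ be costs of order $O(1+|x|^\delta)$, where $\delta\ge0$ and $2\delta+3\le\gamma$. Suppose that some $\eta^*\in[0,1]$ satisfies $(J_c(\eta)-V)(\eta-\eta^*)>0$ for all $\eta\ne\eta^*$. Then, under the adaptive policy and for every initial state, $\eta(n)\to\eta^*$ a.s., and*
$$\frac1n\sum_{i<n}d(X(i))\to J_d(\eta^*)\quad\text{a.s. and in }L^1.$$

For one station, fluid stability reduces to the condition $\rho=e'R^{-1}\lambda<1$ of [15].

## 5. STEERING ALONG A FLUID SOLUTION

Throughout this section, **(G1)–(G2)** hold and $(Q,Y)$ is a fixed fluid solution. "With high probability" means with conditional probability at least $1-Cn^{-\beta}$, given the history at the start of the run.

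### 5.1 Realizable intervals

Call $[a,b]$ *realizable* if, for every *accuracy* $\theta\in(0,1)$ and every *scale* $n>0$, there is a run with two properties.

- It lasts at most $n(b-a)$ slots.
- If it starts at a time $\sigma$ with $X(\sigma)\ge nQ(a)$, then with high probability it ends at a time $\sigma'$ with
$$X(\sigma')\ge\theta nQ(b),\qquad T(\sigma')-T(\sigma)\ge\theta n\big(Y(b)-Y(a)\big). \tag{5.1}$$

The run *succeeds* when (5.1) holds. The constants may depend on $a,b,\theta$ and the solution, so only large $n$ need be considered. No upper bound is placed on $X(\sigma)$.

**Lemma 5.1.** *If $[a,b]$ and $[b,b']$ are realizable, so is $[a,b']$. If the intervals $[a,b_i]$ are realizable and $b_i\uparrow b$, so is $[a,b]$.*

**Proof:** For the first claim, perform the two runs in succession, at scales $n$ and $\sqrt\theta\,n$, each with accuracy $\sqrt\theta$.

For the second, continuity gives $Q(b_i)\ge\sqrt\theta\,Q(b)$ and $Y(b_i)-Y(a)\ge\sqrt\theta\,(Y(b)-Y(a))$ for some $i$. Use the run for $[a,b_i]$ with accuracy $\sqrt\theta$. ■

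### 5.2 An open-loop schedule

The comparison in Step 2 below is of the kind used for reflection maps [12].

**Lemma 5.2.** *Suppose that every station which holds fluid at time $b$ has no idle time in $[a,b]$. Then $[a,b]$ is realizable.*

**Proof:** Shift time so that $a=0$ and the run starts at time $0$. Put $N=\lfloor nb\rfloor$ and $\omega=\omega(0,nb)$, and take $n\ge1$.

*Step 1.* Divide the first $N$ slots into blocks of $\lceil\sqrt n\,\rceil$ slots, the last one possibly shorter. In each block, prefer class $k$ in at least as many slots as the integer part of the increment of $nY_k(\cdot/n)$ over that block. This is possible because the increments at one station sum to at most the block length.

Rounding costs at most one unit per block. Hence, in any interval $[s,t]\subset[0,N]$, class $k$ is preferred for a time at least
$$nY_k(t/n)-nY_k(s/n)-C\sqrt n. \tag{5.2}$$

*Step 2.* Define the lags $\Delta(t):=nY(t/n)-T(t)$ and $D_k:=\max_{t\le N}\Delta_k(t)\ge0$. Subtracting (2.4) from (2.1) and using $X(0)\ge nQ(0)$ gives
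$$X_k(t)-nQ_k(t/n)\ge\mu_k\Delta_k(t)-\sum_lp_{lk}\mu_lD_l-\omega,\qquad t\le N. \tag{5.3}$$
Therefore
$$\mu_k\Delta_k(s)\le\sum_lp_{lk}\mu_lD_l+\omega \tag{5.4}$$
whenever $X_k(s)=0$. This also holds at $s=0$.

Given $t\le N$, let $s$ be the supremum of $0$ and of the times in $[0,t]$ at which class $k$ is empty. Since $\Delta_k$ is continuous, (5.4) holds at $s$. During $(s,t]$, class $k$ is served whenever it is preferred, so (5.2) gives $\Delta_k(t)\le\Delta_k(s)+C\sqrt n$.

Maximizing over $t$ yields $RD\le C(\omega+\sqrt n)e$. As $R^{-1}$ is non-negative,
$$|D|\le C(\omega+\sqrt n). \tag{5.5}$$

*Step 3.* Let $Q_k(b)>0$ and let $\Gamma$ be the station of $k$. By hypothesis,
$$\sum_{l\in\Gamma}\Delta_l(N)=N-\sum_{l\in\Gamma}T_l(N)\ge0,$$
whence $\Delta_k(N)\ge-|D|$. By (5.3), (5.5) and the Lipschitz continuity of $Q$,
$$X_k(N)\ge nQ_k(b)-C(\omega+\sqrt n).$$
Similarly, (5.5) gives $T_l(N)\ge nY_l(b)-C(\omega+\sqrt n)$ for every class $l$.

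Coordinates in which $Q(b)$ or $Y(b)$ vanishes impose no condition in (5.1). For a small enough $\epsilon>0$ and all large $n$, (5.1) therefore holds on the event $\omega\le\epsilon n$. This event has high probability by **(G1)**. ■

### 5.3 Starting from empty queues

Lemma 5.2 applies to a short interval to the *left* of any given time. The difficulty lies to the right, where stations may fill and empty infinitely often. The next lemma deals with it.

**Lemma 5.3.** *Let $a<b$. If every closed subinterval of $(a,b]$ is realizable, so is $[a,b]$.*

**Proof:** Shift time so that $a=0$, and put $F=\operatorname{supp}Q(0)$.

*Step 1: a segment that doubles.* There are finitely many possible supports. Hence there is a sequence $\mathcal S\subset(0,b]$, decreasing to $0$, along which $\operatorname{supp}Q$ equals a fixed set $G$. By continuity, $G\supset F$.

Pick $s_2\in\mathcal S$. Since $Q_k(s)\to0$ as $s\downarrow0$ for $k\notin F$, there is $s_1<s_2$ in $\mathcal S$ with
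$$4Q_k(s_1)\le Q_k(s_2),\qquad k\in G\setminus F. \tag{5.6}$$
Set $z=Q(s_1)$ and $\ell=s_2-s_1$.

Let *stage $j$* be the run for $[s_1,s_2]$ at scale $2^j$ with accuracy $1/2$. It lasts at most $\ell2^j$ slots. When started from $X\ge2^jz$, it fails with conditional probability at most $C2^{-j\beta}$. If it succeeds, then (5.6) gives
$$X_k\ge2^{j+1}z_k,\qquad k\in G\setminus F.$$

Fix $j_0$ so that these failure bounds sum to at most $1/2$ over $j\ge j_0$. Take $L$ and $p$ from **(G2)** for an integer $M\ge2^{j_0}|z|$.

An *attempt* consists of the run in **(G2)**, followed by stages $j_0,j_0+1,\ldots$ It fails, and stops, if the first run does not end with $X\ge Me$ or if a stage fails.

At the start of stage $j$, the inequality $X_k\ge2^jz_k$ holds automatically for $k\notin F$. Should it be violated for some $k\in F$, the whole construction is *abandoned*. Abandonment is not counted as a failure, and its probability is bounded separately. Whatever the past, an attempt then fails with probability at most $1-p/2$.

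*Step 2: reaching the fluid scale.* Fix $\theta\in(0,1)$. Choose $\kappa>0$ so small that $2\ell\kappa\le(1-\theta)b$ and
$$\kappa z_k\le\theta Q_k(0),\qquad 2\Lambda\ell\kappa\le(1-\theta)Q_k(0),\qquad k\in F. \tag{5.7}$$
Put $j_1=\lfloor\log_2\sqrt n\rfloor$ and $j_2=\lfloor\log_2\kappa n\rfloor$, so that $j_0<j_1<j_2$ for large $n$.

Starting from $X\ge nQ(0)$, make attempts until one of them completes stage $j_1-1$, giving up after $\lfloor n^{1/4}\rfloor$ failures. Continue that attempt through stage $j_2-1$, giving up if it fails. For large $n$, all this takes at most
$$n^{1/4}(L+\ell\sqrt n)+\ell\kappa n\le2\ell\kappa n$$
slots. The probability of giving up is at most
$$(1-p/2)^{\lfloor n^{1/4}\rfloor}+\sum_{j\ge j_1}C2^{-j\beta}=O(n^{-\beta/2}).$$

Apply (2.2) with $r=2\ell\kappa n$ and use (5.7). With high probability, $X_k\ge\theta nQ_k(0)\ge\kappa nz_k$ throughout these slots for every $k\in F$. On that event there is no abandonment. Thus, with high probability, this phase ends with
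$$X_k\ge\theta nQ_k(0)\quad(k\in F),\qquad X_k\ge\tfrac12\kappa nz_k\quad(k\in G\setminus F). \tag{5.8}$$

*Step 3: rejoining the solution.* Choose $s\in\mathcal S$, independently of $n$, so small that
$$\theta Q_k(s)\le Q_k(0)\ \ (k\in F),\qquad Q_k(s)\le\tfrac12\kappa z_k\ \ (k\in G\setminus F),\qquad Y(b)-Y(s)\ge\theta Y(b).$$
Since $\operatorname{supp}Q(s)=G$, (5.8) implies $X\ge\theta^2nQ(s)$.

When (5.8) holds, perform the run for $[s,b]$ at scale $\theta^2n$ with accuracy $\theta$; otherwise stop. The total duration is at most $(1-\theta)nb+\theta^2nb\le nb$. With high probability, the final state is at least $\theta^3nQ(b)$ and the service given is at least $\theta^4nY(b)$. Since $\theta$ was arbitrary, $[0,b]$ is realizable. ■

**Proposition 5.4.** *Every compact interval in the domain of $(Q,Y)$ is realizable.*

**Proof:** Let $H_j$ be the assertion that $[a,b]$ is realizable whenever $Q(t)$ has at least $j$ positive coordinates for every $t\in[a,b]$. The assertion $H_{K+1}$ is vacuous and $H_0$ is the proposition. Assume $H_{j+1}$, and let $[a,b]$ be as in $H_j$.

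The empty run realizes $[a,a]$. Let $t$ be the supremum of those $s\le b$ for which $[a,s]$ is realizable. By Lemma 5.1, $[a,t]$ is realizable.

Suppose that $t<b$, and put $F=\operatorname{supp}Q(t)$. Choose $u\in(t,b]$ such that $F\subset\operatorname{supp}Q(s)$ for all $s\in[t,u]$. There are two cases.

- If $\operatorname{supp}Q(s)=F$ for some $s\in(t,u]$, then every station holding fluid at time $s$ holds fluid throughout $[t,s]$. By Lemma 5.2, $[t,s]$ is realizable.
- Otherwise, $Q$ has at least $j+1$ positive coordinates throughout $(t,u]$. By $H_{j+1}$ and Lemma 5.3, $[t,u]$ is realizable.

In both cases, Lemma 5.1 contradicts the definition of $t$. Hence $t=b$. ■

### 5.4 A proof of Theorem 4.1

Shift time so that $m=0$. Fix an integer $N$ and $\theta\in(0,1)$, and put $t_i=ih/N$ and $\Theta=\theta^{N+1}$. For small $\zeta$, the condition $|X(0)-nQ(0)|\le\zeta n$ implies $X(0)\ge\theta nQ(0)$.

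For $i=1,\ldots,N$, perform the run for $[t_{i-1},t_i]$ at scale $\theta^in$ with accuracy $\theta$. After the last run, or after a failure, use arbitrary preferences. With high probability, $\omega(0,nh)\le\zeta n$ and all the runs succeed. Their ending times $\sigma_i$ then satisfy
$$\sigma_i\le nt_i,\qquad X(\sigma_i)\ge\Theta nQ(t_i),\qquad T(\sigma_i)\ge\Theta nY(t_i). \tag{5.9}$$

Equations (2.1) and (2.4) give the identity
$$R^{-1}\big(X(\sigma_i)-nQ(t_i)\big)+\big(T(\sigma_i)-nY(t_i)\big)+(nt_i-\sigma_i)R^{-1}\lambda=R^{-1}\big(X(0)-nQ(0)+Z(\sigma_i)\big).$$
The right side has norm at most $C\zeta n$. By (5.9), each of the three terms on the left is at least $-C(1-\Theta)ne$. Each therefore has norm at most $C(\zeta+1-\Theta)n$, with $C$ independent of $N$, $\theta$ and $\zeta$. Since $R^{-1}\lambda\neq0$, a bound of the same form holds for $nt_i-\sigma_i$.

The Lipschitz continuity of $T$ and $Y$ now gives
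$$\sup_{t\le h}|T(nt)-nY(t)|\le C(\zeta+1-\Theta+1/N)\,n.$$
By (2.1) and (2.4), $|X(nt)-nQ(t)|$ obeys a bound of the same form. It remains to choose $N$ large, then $\theta$ close to $1$, and then $\zeta$ small. ■

## 6. RATE STABILITY

### 6.1 A proof of Theorem 4.2

**Part (a).** Suppose that $|X(t_i)|/t_i$ stays away from $0$ along some $t_i\to\infty$, on a path satisfying (2.3). Lemma 2.1 then produces a solution with $Q(0)=0$ and $Q(1)\neq0$, contradicting weak stability.

**Part (b).** As in [11, 19], a growing cycle is repeated on geometrically increasing scales.

Take a solution with $Q(0)=0$ and $Q(b)\ne0$. After a shift to its last zero before $b$, it may be assumed that $Q\ne0$ on $(0,b]$. Step 1 of Lemma 5.3, with $F=\emptyset$, provides $0<s_1<s_2\le b$ such that $z:=Q(s_1)$ satisfies $Q(s_2)\ge4z$. Put $\ell=s_2-s_1$ and $q=\min_{[s_1,s_2]}|Q|>0$.

Divide $[s_1,s_2]$ into $N$ equal pieces, where $\Lambda\ell/N\le q/4$, and let $\theta^N=1/2$. By Proposition 5.4 every piece is realizable. Let stage $j$ now consist of the $N$ corresponding runs, the $i$th at scale $\theta^{i-1}2^j$ with accuracy $\theta$. The stage is stopped, and declared a failure, at the first integer time by which one of its runs has failed or $|X|$ has dropped below $2^jq/4$.

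Suppose the stage starts from $X\ge2^jz$. Each of its runs then starts with $|X|\ge2^jq/2$ and lasts at most $2^j\ell/N$ slots. By (2.2) and the definition of realizability, the stage fails with conditional probability at most $C2^{-j\beta}$.

A successful stage ends with $X\ge2^{j+1}z$. It lasts at most $\ell2^j$ slots, and at least one slot because $Y(s_2)\neq Y(s_1)$.

Define $j_0$, $L$, $p$ and attempts as in Lemma 5.3, and let the policy start a new attempt after each failure. Every attempt goes on forever with conditional probability at least $p/2$. The number of attempts therefore has mean at most $2/p$.

If the last attempt starts at time $\sigma$, then throughout its stage $j$,
$$t\le\sigma+L+\ell2^{j+1}\qquad\text{and}\qquad|X(t)|\ge2^jq/4.$$
This proves (b) with $v=q/(8\ell)$.

**Part (c).** The argument uses occupation measures, a standard device for Markov decision processes [1].

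Let $W(r)$ be the number of integers $n\ge0$ with $|X(n)|\le r$. Under the policy of part (b), a slot of stage $j$ can start with $|X|\le r$ only if $2^jq/4\le r$. Each attempt thus contributes at most $L+8\ell r/q$ to $W(r)$, and
$$E[W(r)]\le C(1+r). \tag{6.1}$$

Start this policy from a law $\nu$ which charges every state. Let $\Phi(x,u)$ be the expected number of slots with state $x$ and preferences $u$, and put $\Phi(x)=\sum_u\Phi(x,u)$. By (6.1), $0<\Phi(x)<\infty$.

Let $g$ be the stationary policy which selects $u$ in state $x$ with probability $\Phi(x,u)/\Phi(x)$, and let $P^g$ be its transition matrix. Counting entrances into each state gives $\Phi=\nu+\Phi P^g$. Iteration yields $\Phi\ge\sum_{n\ge0}\nu(P^g)^n$, so that
$$E_x^g[W(r)]\le C(1+r)/\nu(x).$$

In particular, every $W(r)$ is finite a.s. under $g$, and $|X(n)|\to\infty$. Fatou's lemma gives $\liminf_rW(r)/r<\infty$ a.s. On a path with $X(n)/n\to0$, however, $W(r)/r\to\infty$. Such paths therefore have probability zero. ■

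### 6.2 A proof of Corollary 4.3

By (2.3) and Lemma 2.1, every limit point is a solution with $Q(0)=0$.

Conversely, list a countable dense set of such solutions as $(Q^i,Y^i)$, $i\ge1$, with each member appearing infinitely often. Apply Theorem 4.1 to $(Q^i,Y^i)$ with $h=i$ and $\epsilon=1/i$, obtaining $\zeta_i,C_i,\beta_i$.

Set $m_1=0$. Once the policy is defined up to time $m_i$, choose an integer $n_i\ge i(1+m_i)$ with
$$P[|X(m_i)|>\zeta_in_i]+C_in_i^{-\beta_i}\le2^{-i}.$$
Follow $(Q^i,Y^i)$ at scale $n_i$ until time $m_{i+1}=m_i+in_i$.

Since $m_i/n_i\to0$, the Borel–Cantelli lemma shows that $n_i^{-1}T(n_i\,\cdot)-Y^i\to0$ a.s., uniformly on compact sets. By (2.1) and (2.3), the same holds for $n_i^{-1}X(n_i\,\cdot)-Q^i$. The set of limit points is closed, and the result follows. ■

## 7. MOMENT ESTIMATES AND ADAPTIVE CONTROL

This section concerns discrete-time networks. The passage from fluid stability to moments uses the state-dependent sampling of Dai [6] and Dai and Meyn [9]. Details are given because the bounds must be uniform in time and over non-stationary policies. Condition **(R4)** is used only in the implication (ii)⇒(i).

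### 7.1 A proof of Theorem 4.4

**(iii)⇒(ii).** This is Jensen's inequality.

**(ii)⇒(i).** Suppose that a solution satisfies $Q\ne0$ throughout $[s,u]$. Start the network at $\lfloor nQ(s)\rfloor$ and apply Theorem 4.1. Then $\tau>n(u-s)$ with probability tending to one, and (ii) gives
$$u-s\le C|Q(s)|.$$
Now let $Q(u)\ne0$. If $Q$ had a last zero before $u$, then letting $s$ decrease to it would contradict this inequality. Hence $Q\neq0$ on $[0,u]$ and $u\le C|Q(0)|$, which proves stability.

**(i)⇒(iii).**

*Step 1.* Take an integer $h\ge1$ as in the definition of stability. There exist $\epsilon>0$ and $r_0$ such that every non-idling path with $r\ge r_0$ and $\omega(m,hr)\le\epsilon r$ satisfies
$$|X(m)|\le r\ \Longrightarrow\ |X(m+hr)|\le r/4, \tag{7.1}$$
$$|X(m)|\le\epsilon r\ \Longrightarrow\ \sup_{t\le hr}|X(m+t)|\le r/4. \tag{7.2}$$
Otherwise, Lemma 2.1 applied to counterexamples with $\epsilon\to0$ and $r\to\infty$ would contradict stability.

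*Step 2: the return time.* If $|x|=r\ge1$, then $|X(hr)|\le r+\sum_{i<hr}|A(i)|$. The variables $(|X(hr)|/r)^\gamma$ are therefore uniformly integrable over states and policies. By (7.1) and **(G1)**, there is an integer $r_1\ge1$ such that
$$E_x^\pi|X(h|x|)|^\gamma\le\tfrac12|x|^\gamma,\qquad|x|\ge r_1. \tag{7.3}$$

In every slot, with probability bounded away from zero, there is no arrival and every customer in service moves one step along a shortest route to the exit. Hence $P_x^\pi[\tau\le Kr_1]\ge p_1>0$ whenever $|x|<r_1$.

Put $\sigma_0=0$. Let $\sigma_{i+1}-\sigma_i$ equal $h|X(\sigma_i)|$ if $|X(\sigma_i)|\ge r_1$, and $Kr_1$ otherwise. For a constant $B_1\ge1$, define
$$U_i:=\big(|X(\sigma_i)|^\gamma+B_1\big)\,I[\sigma_i<\tau].$$
On $[\sigma_i<\tau]$, the conditional mean of $U_{i+1}$ is at most $\frac12|X(\sigma_i)|^\gamma+B_1$ in the first case, and at most $C+(1-p_1)B_1$ in the second.

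For $B_1$ large, it follows that $E[U_{i+1}\mid\mathcal F_{\sigma_i}]\le\varrho U_i$ for some $\varrho<1$. Since $\tau\le C\sum_iU_i^{1/\gamma}$, Minkowski's inequality gives the first bound in (4.1).

*Step 3: the queue sizes.* Let $\psi_i$ be the supremum of $P[\omega(m,h2^i)>\epsilon2^i]$ over $m$, initial states and non-idling policies.

The maximal form of the Baum–Katz theorem [3] concerns the partial sums $S_k$ of centered i.i.d. variables with a finite moment of order $\gamma>1$. It states that
$$\sum_nn^{\gamma-2}P\Big[\max_{k\le n}|S_k|>\epsilon' n\Big]<\infty,\qquad\epsilon'>0.$$
Apply it to the arrivals, and apply Azuma's inequality to the bounded martingale in $Z$. This yields
$$\sum_i2^{i(\gamma-1)}\psi_i<\infty. \tag{7.4}$$

Fix $n$, and let $2^j\ge\max(r_0,|x|/\epsilon)$. Put $n_j=n$ and $n_i=n_{i-1}-h2^i$ for $i>j$. Let $i^*$ be the last index with $n_{i^*}\ge0$.

Suppose that $|X(n)|>2^j$ and that $\omega(n_i,h2^i)\le\epsilon2^i$ for $j<i\le i^*$. Repeated use of (7.1), backward in time, gives $|X(n_{i^*})|>2^{i^*}$. Since $n_{i^*}<h2^{i^*+1}$, (7.2) then forces $\omega(0,h2^{i^*+1})>\epsilon2^{i^*+1}$. Therefore
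$$P_x^\pi[|X(n)|>2^j]\le\sum_{i>j}\psi_i.$$
Multiplying by $2^{j(\gamma-1)}$, summing over $j$ and using (7.4) proves the second bound in (4.1). ■

### 7.2 A proof of Theorem 4.5

With (4.1) available, the argument is that of Makowski and Shwartz [15, Sections 6–7], based on the method of Métivier and Priouret [16].

*Step 1: the Poisson equation.* Put $w_r(x)=1+|x|^r$. Let $P^\eta$ be the transition matrix under $f^\eta$, and let $\tilde P^\eta$ be the same matrix with the transitions into $0$ deleted. Define
$$G^\eta\phi(x):=\sum_{i\ge0}(\tilde P^\eta)^i\phi(x)=E_x^{f^\eta}\sum_{i<\tau}\phi(X(i)).$$

At most $K$ customers leave in one slot, so $|X(i)|\le K\tau$ for $i<\tau$. By (4.1), $G^\eta w_r\le Cw_{r+1}$ whenever $r+1\le\gamma$. Also $P^\eta w_r\le Cw_r$ for $r\le\gamma$. For $|\phi|\le w_\delta$, the resolvent identity gives
$$|G^\eta\phi-G^{\eta'}\phi|=|\eta-\eta'|\,\big|G^\eta(\tilde P^1-\tilde P^0)G^{\eta'}\phi\big|\le C|\eta-\eta'|\,w_{\delta+2}.$$

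Hence $J_c(\eta)=G^\eta c(0)/G^\eta1(0)$ is Lipschitz continuous. The function $h_\eta:=G^\eta(c-J_c(\eta))$ vanishes at $0$, and so solves $h_\eta-P^\eta h_\eta=c-J_c(\eta)$. It satisfies
$$|h_\eta|\le Cw_{\delta+1},\qquad|h_\eta-h_{\eta'}|\le C|\eta-\eta'|\,w_{\delta+2}. \tag{7.5}$$

*Step 2: the noise.* With $H_n=h_{\eta(n)}(X(n))$, write
$$c(X(n))-J_c(\eta(n))=(H_n-H_{n+1})+M_{n+1}+D_{n+1}, \tag{7.6}$$
where
$$M_{n+1}=h_{\eta(n)}(X(n+1))-P^{\eta(n)}h_{\eta(n)}(X(n)),\qquad D_{n+1}=(h_{\eta(n+1)}-h_{\eta(n)})(X(n+1)).$$
Since $2\delta+2\le\gamma-1$, the estimates (4.1) and (7.5) show that $H_n$ and the martingale differences $M_n$ are bounded in $L^2$. Together with (4.2), they also give $E|D_n|=O(a_n)$.

Multiply (7.6) by any positive, non-increasing, square-summable weights. The resulting series converges a.s. This follows by summation by parts for the first term, by martingale convergence for the second, and by the Cauchy–Schwarz inequality for the third.

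Moreover, $E|J_c(\eta(n))-J_c(\eta(n-1))|=O(a_n)$. Consequently,
$$\sum_na_{n+1}\big(c(X(n+1))-J_c(\eta(n))\big)\quad\text{converges a.s.} \tag{7.7}$$

*Step 3: convergence.* By (7.7), the unprojected increments in (4.2) tend to zero. Fix $\epsilon>0$. On $[\eta^*+\epsilon,1]$, the function $J_c-V$ is at least some $\kappa>0$, and at late times the projection can only lower an iterate which starts there. Over any late stretch $n\le i<n'$ spent in this interval, (7.7) therefore gives
$$\eta(n')-\eta(n)\le\epsilon-\kappa\sum_{n\le i<n'}a_{i+1}.$$
Every such stretch ends, and all sufficiently late ones begin below $\eta^*+2\epsilon$. Hence $\limsup_n\eta(n)\le\eta^*+3\epsilon$. The lower bound is symmetric, so $\eta(n)\to\eta^*$ a.s.

Finally, apply (7.6) to the cost $d$ with weights $1/n$. Kronecker's lemma gives
$$\frac1n\sum_{i<n}\big(d(X(i))-J_d(\eta(i))\big)\to0\quad\text{a.s.},$$
and $J_d$ is continuous by Step 1. The averages are bounded in $L^2$ by (4.1), so they also converge in $L^1$. ■
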